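# A Short Proof of the Facet Theorem for Scenario-Based Steiner Partition Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of connecting a set of terminals in all but at most $q$ of finitely many edge failure scenarios. Song and Zhang gave three conditions under which a scenario-based Steiner partition inequality defines a facet of the partial dominant of the associated polytope. We prove their theorem directly by comparing feasible points. The proof uses neither the facet theorem for deterministic Steiner partition inequalities nor a rank computation. We also show that the three conditions are necessary when $q\ge 1$, the terminals can be connected in every scenario, and the graph of the scenario defining the inequality is connected.

**Keywords:** Chance constraint, Steiner tree, Partition inequality, Facet

## 1 Introduction

Partition inequalities are a basic tool in network design: if the nodes are divided into $p$ parts, each containing a terminal, then connecting the terminals requires at least $p-1$ edges between the parts. Chopra [2] and Grötschel and Monma [4] study these inequalities for spanning trees and for more general connectivity requirements. Chopra and Rao [3] determine when they define facets of the dominant of the Steiner tree polytope. Borndörfer et al. [1] extend them to networks assembled from paths.

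When edges fail at random, one may ask that the terminals stay connected with a prescribed probability. Song and Luedtke [7] study formulations and facets for this problem with two terminals, and with every node a terminal. Song and Zhang [8] treat arbitrary terminal sets. Their main polyhedral result [8, Theorem 1] gives conditions under which a partition inequality for one scenario defines a facet of the chance-constrained model. For stochastic integer programs with recourse, Karagoz et al. [5] examine the related question of when single-scenario facets are preserved.

The proof in [8] first computes the dimension of the polyhedron. It then takes a set of affinely independent points from the theorem of Chopra and Rao, builds five families of points on the face, and checks their independence with a block matrix. We know of no other proof of the theorem.

In this paper, we obtain the same theorem from one kind of feasible point and three operations on it: adding a copy of an edge, switching a scenario on or off, and exchanging two edges at a node. The theorem of Chopra and Rao is not used, and the dimension follows at the end.

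The ingredients have earlier sources. Identifying the equations satisfied by a face is the standard indirect method for facet proofs (Nemhauser and Wolsey [6]). Comparing spanning trees that differ in one edge is a classical device for partition inequalities; see [2, 3, 4] for the deterministic theory. Selecting every edge that does not appear in the inequality, and using a common edge set for two scenarios, are ideas taken from [8]. Our contribution is to combine them so that no independent set of points has to be imported or constructed.

Section 2 states the model. Section 3 proves the theorem and, under the additional assumptions given in the abstract, its converse. It closes with a short proof of the second facet theorem of [8].

## 2 Problem formulation

### 2.1 Feasible sets

Let $G=(V,E)$ be an undirected graph with terminal set $T\subseteq V$. Let $K$ be a set of $N$ scenarios, of which at most $q$ may fail, where $0\le q<N$ is an integer. The graph available in scenario $j$ is $G_j=(V,E_j)$, with $E_j\subseteq E$. A set $Q\subseteq E$ *connects $T$ in scenario $j$* if $T$ lies in one component of $(V,Q\cap E_j)$. We write $x(C)=\sum_{e\in C}x_e$, and likewise for other vectors.

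The scenario-based formulation of [8] has as its feasible set the set $Y$ of all $(x,z)\in\{0,1\}^E\times\{0,1\}^K$ such that

$$
z(K)\ge N-q,\qquad z_j=1\ \Longrightarrow\ \{e: x_e=1\}\text{ connects }T\text{ in scenario }j. \tag{1}
$$

Its *partial dominant* and *dominant* are

$$
\begin{aligned}
\bar Y^\uparrow&=\{(x,z)\in\mathbb Z_+^E\times\{0,1\}^K : (x',z)\in Y\text{ for some }x'\le x\},\\
Y^\uparrow&=\{(x,z)\in\mathbb Z_+^E\times\mathbb Z_+^K : (x',z')\in Y\text{ for some }x'\le x,\ z'\le z\}.
\end{aligned}
$$

### 2.2 Valid inequalities

For $C\subseteq E$ and $p\ge2$, let $F(C,p)$ be the set of scenarios $j$ for which at least $p$ components of $(V,E_j\setminus C)$ contain terminals. Thus $F(C):=F(C,2)$ consists of the scenarios in which $E\setminus C$ does not connect $T$. Adding an edge merges at most two components, so

$$
|Q\cap C|\ge p-1\quad\text{if }Q\text{ connects }T\text{ in some scenario of }F(C,p). \tag{2}
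$$

A *Steiner partition* is a partition $(V_1,\dots,V_p)$ of $V$, with $p\ge2$, in which every part contains a terminal. Fix such a partition and a scenario $k$. Let $C$ be the set of edges of $E_k$ that join different parts; this set is denoted $E_k^p$ in [8]. Since $k\in F(C,p)$, (2) shows that the *scenario-based Steiner partition inequality*

$$
x(C)\ge (p-1)z_k \tag{3}
$$

is valid for $\bar Y^\uparrow$.

For any $C\subseteq E$ with $|F(C,p)|\ge q+1$, every point of $Y$ has $z_j=1$ for some $j\in F(C,p)$. Hence (2) also shows that the *probabilistic Steiner $p$-cut inequality*

$$
x(C)\ge p-1 \tag{4}
$$

is valid for $Y^\uparrow$.

## 3 Strength of valid inequalities

Let $k$, $(V_1,\dots,V_p)$ and $C$ be as in (3), and put $F=F(C)$. Note that $k\in F$. Let $G_k(V_i)$ be the subgraph of $G_k$ induced by $V_i$. Shrinking each part to a node gives a loopless multigraph $H$ with $p$ nodes and edge set $C$. We call $H$ *2-connected* if it is connected and remains so after the deletion of any one node. This includes two nodes joined by one or more edges. A feasible point is *tight* if it satisfies the inequality under discussion with equality.

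**Theorem 1** (Song and Zhang [8, Theorem 1]). *Let $q\ge1$. Inequality (3) defines a facet of $\operatorname{conv}(\bar Y^\uparrow)$ whenever the following hold:*

1. *$|F|\le q$.*
2. *$H$ is 2-connected, and every $G_k(V_i)$ is connected.*
3. *For each $j\in F$, there is a set $B\subseteq C$ with $|B|=p-1$ such that $(E\setminus C)\cup B$ connects $T$ in both scenarios $k$ and $j$.*

Condition 3 spells out the condition written $\delta_p(E_k^p,k,j)\neq\emptyset$ in [8].

*Proof.* For $B\subseteq C$ and $J\subseteq K$, let $\langle B,J\rangle$ be the 0–1 point that selects the edges $(E\setminus C)\cup B$ and the scenarios $J$. Put $S=K\setminus F$. By condition 1, $|S|\ge N-q$, so $\langle\emptyset,S\rangle$ is tight. Since every $G_k(V_i)$ is connected, $\langle B,S\cup\{k\}\rangle$ is tight for every spanning tree $B$ of $H$.

Suppose that all tight points satisfy $a^\top x+b^\top z=\gamma$.

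*Add an edge.* For $e\notin C$, increasing $x_e$ by one keeps a point tight. Hence $a_e=0$.

*Switch a scenario.* For $j\ne k$, take $B$ from condition 3 if $j\in F$, and take any spanning tree of $H$ otherwise. The point $\langle B,S\cup\{k\}\rangle$ is tight. It stays tight when $z_j$ is replaced by $1-z_j$, because its edges connect $T$ in scenario $j$ and at least $|S|$ scenarios remain selected. Hence $b_j=0$.

*Exchange two edges.* The point $\langle\emptyset,S\rangle$ now gives $\gamma=0$, so $a(B)=-b_k$ for every spanning tree $B$ of $H$. If $e,f\in C$ meet at a node $v$ of $H$, take a spanning tree of $H-v$. Adding either $e$ or $f$ gives a spanning tree of $H$, so $a_e=a_f$. As $H$ is connected, $a$ has a constant value $\alpha$ on $C$, and $b_k=-(p-1)\alpha$.

The equation is therefore a multiple of $x(C)-(p-1)z_k=0$, so the tight points affinely span this hyperplane. Increasing $x_e$ by one at a tight point, for any $e\in C$, gives a feasible point outside the hyperplane. Thus $\operatorname{conv}(\bar Y^\uparrow)$ is full-dimensional and (3) defines a facet. $\square$

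We next show that, under two connectivity assumptions, the conditions cannot be weakened.

**Proposition 1.** *Suppose that $q\ge1$, that $G_k$ is connected, and that $E$ connects $T$ in every scenario. If (3) defines a facet of $\operatorname{conv}(\bar Y^\uparrow)$, then conditions 1–3 of Theorem 1 hold.*

*Proof.* The all-ones point is feasible, and stays feasible if one $x_e$ is raised to 2 or one $z_j$ is lowered to 0. So the polyhedron is full-dimensional, and

$(*)$ every equation satisfied by all tight points is a multiple of $x(C)-(p-1)z_k=0$.

Here $C\neq\emptyset$, since $G_k$ is connected.

By $(*)$, some tight point has $z_k=0$. Any such point has $x(C)=0$, and hence $z_j=0$ for all $j\in F$. This gives condition 1.

For $j\in F$, $(*)$ provides a tight point with $z_j=1$. By the preceding paragraph it has $z_k=1$, so $x(C)=p-1$. By (2), the set $B=\{e\in C:x_e>0\}$ has exactly $p-1$ elements. This gives condition 3.

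For condition 2, shrink each component of $(V,E_k\setminus C)$ to a node. The result is a connected multigraph $H'$ with edge set $C$, at least $p$ of whose nodes contain terminals. At any tight point with $z_k=1$, the set $B$ above connects these nodes with $p-1$ edges. So there are exactly $p$ such nodes, $B$ is a tree on precisely these nodes, and $x$ restricted to $C$ is the incidence vector of $B$. If $H'$ had another node, an edge $e$ incident to it would have $x_e=0$ at every tight point, contrary to $(*)$. Hence every $G_k(V_i)$ is connected and $H'=H$.

Finally, suppose that $H-v$ is disconnected. Let $U$ be the node set of one of its components, and let $C'$ consist of the edges of $H$ with an end in $U$. Then $\emptyset\ne C'\ne C$. When a spanning tree of $H$ is rooted at $v$, its edges in $C'$ are exactly those joining the nodes of $U$ to their parents. Every tight point therefore satisfies $x(C')=|U|z_k$, contrary to $(*)$. $\square$

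We now turn to inequality (4). The next statement contains [8, Theorem 2]. That theorem also assumes that $C$ comes from a partition satisfying condition 2 above. This assumption ensures $\emptyset\neq C\subseteq E_k$ and supplies the independent vectors on which the remaining hypothesis is imposed.

**Theorem 2** (after Song and Zhang [8]). *Let $p\ge2$, $k\in K$ and $\emptyset\ne C\subseteq E_k$, with $|F(C,p)|\ge q+1$. Suppose that there are $|E_k|$ affinely independent vectors $\bar x^i\in\mathbb Z_+^E$, vanishing outside $E_k$, such that*

$$
\bar x^i(C)=p-1\quad\text{and}\quad |F(C\setminus B_i)|\le q,\qquad\text{where }B_i=\{e:\bar x^i_e=1\}.
$$

*Then (4) defines a facet of $\operatorname{conv}(Y^\uparrow)$.*

*Proof.* For each $i$, let $x$ equal $\bar x^i$ on $C$ and 1 elsewhere, and let $z$ be the incidence vector of $K\setminus F(C\setminus B_i)$. This is a tight point of $Y^\uparrow$. It stays tight when any $z_j$, or any $x_e$ with $e\notin C$, is increased by one.

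An equation satisfied by all tight points thus involves only the variables $x_e$ with $e\in C$, and so holds at every $\bar x^i$. These vectors affinely span the hyperplane $x(C)=p-1$ of $\mathbb R^{E_k}$. The equation is therefore a multiple of $x(C)=p-1$. Since the nonempty dominant $\operatorname{conv}(Y^\uparrow)$ is full-dimensional, (4) defines a facet. $\square$

## 4 Conclusion

We gave a self-contained proof of the facet theorem of Song and Zhang under its original hypotheses. Each hypothesis has a visible role. Condition 1 supplies a tight point with $z_k=0$ and leaves room to switch off a scenario. Condition 3 allows each scenario of $F$ to be switched on. Condition 2 makes all edges between the parts carry the same coefficient. When $q\ge1$, $G_k$ is connected, and the terminals can be connected in every scenario, the three conditions characterize the partitions for which (3) defines a facet.
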